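# Elicitation Complexity of Two-Stage Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Many statistics are learned in two stages. One model is fitted and frozen, and a second is trained with a loss that depends on the output of the first. For the variance and the expected shortfall, the two stages can be merged into one loss with two outputs. For some other statistics two outputs are known to fail, which leaves open whether a few more outputs always suffice. We show that in general no finite number does. Our lower bound covers identifiable minimizers, continuous minimizers and convex losses, and it assumes no smoothness of the loss or the link. It shows that the $n$-th central moment has elicitation complexity exactly $n$. It also shows that the mean absolute deviation, the error rate at a fixed coverage, the marginal expected shortfall and CoVaR have infinite elicitation complexity. Yet each of these is computed by two scalar convex losses applied in turn. We further give an exact formula when the first stage is a mean. For smooth losses we prove a local converse: an expectation in the second stage can be merged only if it is built from Bayes risks of the first stage.

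## 1 Introduction

Empirical risk minimization learns a statistic by minimizing a loss. If no loss is minimized by the statistic itself, one can train a model with several outputs and compute the statistic from them. The smallest sufficient number of outputs is the *elicitation complexity* of the statistic (Lambert et al., 2008; Frongillo & Kash, 2021).

An alternative is to train in stages. For example, one can fit the mean $u$, freeze it, and then regress $|Y-u|$. A statistic obtained in this way is called *conditionally elicitable* (Emmer et al., 2015). Staged training needs few outputs, but it does not provide one objective with which to train or compare complete models. Minimizing the sum of the two losses fails in general, because the second loss moves the first output.

Fissler & Ziegel (2016) and Frongillo & Kash (2015b) asked when conditional elicitability leads to joint elicitability. The known counterexamples rule out a loss whose output is the pair of stage values. They leave open whether the stages can be merged by adding outputs, that is, whether the elicitation complexity of a two-stage statistic is bounded. We settle this question, with three families of statistics in view:

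- **Central Moments (CM):** the statistic is $\mathbb E(Y-\mathbb EY)^n$, or a standardized version such as the kurtosis.
- **Deviation from the Mean (DM):** the second stage is not polynomial, as in the mean absolute deviation and the semivariance.
- **Tail-Conditional Risk (TCR):** the first stage is a quantile of a score, and the second describes the outcomes whose score exceeds it. An example is the error rate of a classifier that must reject a fixed fraction of its inputs.

Our main tool is a rigidity property of convex functions. Applied to the Bayes risk, it says roughly that a loss which measures some expectation at one first-stage value must keep measuring it at nearby first-stage values. Staged training measures only the expectation needed at the current value. A single loss has to carry all of them at once.

This gives complexity exactly $n$ in CM and infinite complexity in DM and TCR. In particular, elicitation complexity is not bounded by any function of identification complexity, the number of estimating equations that determine a statistic.

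### Related works

**Elicitation complexity.** Osband (1985) and Lambert et al. (2008) studied which statistics minimize an expected loss. Frongillo & Kash (2015b; 2021) defined complexity relative to a class of intermediate statistics, and we use their definition. They showed that a Bayes risk can be elicited together with its minimizer. Casalaina-Martin et al. (2017) gave upper bounds for central moments using losses that see several observations. We use the standard model with one observation.

**Lower bounds from level sets.** Ramaswamy & Agarwal (2016), Frongillo & Kash (2021) and Finocchiaro et al. (2021) bound the number of outputs by showing that a level set of the target contains no large affine set. Dearborn & Frongillo (2020) prove that the mode has infinite complexity because it is not a function of any identifiable statistic. Such arguments cannot give a bound above two for our examples (Appendix A).

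**Conditional elicitability.** Fissler & Ziegel (2016) merged the two stages of the expected shortfall. Frongillo & Kash (2015a;b) showed that convex level sets, and even conditional elicitability, do not make a pair elicitable. Fissler & Hoga (2024) proved that CoVaR, conditional expected shortfall and marginal expected shortfall are not elicitable jointly with the underlying quantiles, and proposed lexicographic losses instead. Conditionally elicitable pairs also arise in multicalibration (Jung et al., 2021; Noarov & Roth, 2023). The negative results in this line fix the outputs of the loss, while ours allow arbitrary additional outputs.

## 2 Problem formulation

Let $\mathcal P$ be a convex set of distributions on an outcome space $\mathcal Y$. A *statistic* is a map $\Gamma$ from $\mathcal P$ to a Euclidean space. A *loss with $k$ outputs* is a function $L:W\times\mathcal Y\to\mathbb R$, with $W\subseteq\mathbb R^k$, such that each $L(w,\cdot)$ is integrable under every $\nu\in\mathcal P$. Its risk and Bayes risk are
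$$R(w,\nu)=\mathbb E_\nu L(w,Y),\qquad \underline R(\nu)=\inf_{w\in W}R(w,\nu).$$
In supervised learning, $\nu$ is the conditional law of the outcome at an input and $w$ is the model's output there.

### 2.1 Elicitation complexity

The loss *indirectly elicits* $\Gamma$ if the infimum is always attained and there is a link $\psi$ with $\psi(w)=\Gamma(\nu)$ for every $\nu$ and every minimizer $w$ of $R(\cdot,\nu)$.

A statistic with values in $\mathbb R^k$ is *identifiable* if each of its nonempty level sets equals $\{\nu\in\mathcal P:\mathbb E_\nu V(Y)=0\}$ for some integrable $V:\mathcal Y\to\mathbb R^k$. The *identification complexity* $\operatorname{iden}(\Gamma)$ is the least $k$ for which $\Gamma$ is a function of such a statistic.

Some restriction on losses is necessary, since otherwise one real output can encode a whole distribution (Frongillo & Kash, 2021). We call a loss *admissible* if it satisfies **at least one** of these conditions:

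- **(I)** The minimizer $w(\nu)$ is unique and is an identifiable statistic.
- **(II)** The minimizer is unique and is continuous in the weights of every finite mixture of elements of $\mathcal P$.
- **(III)** $W$ is convex and $L$ is convex in $w$.

The *elicitation complexity* $\operatorname{elic}(\Gamma)$ is the least number of outputs of an admissible loss that indirectly elicits $\Gamma$. It is $\infty$ if there is no such loss. A lower bound on $\operatorname{elic}$ thus holds for each of the three classes. Our matching upper bounds use losses that lie in all three.

### 2.2 Two-stage statistics

A two-stage statistic is given by
$$u(\nu)=\arg\min_u\mathbb E_\nu L_1(u,Y),\qquad r(\nu)=\arg\min_r\mathbb E_\nu L_2\big(r,Y;u(\nu)\big).$$

For CM and DM, take $L_1=u^2-2uy$ and $L_2=r^2-2r\,h(u,y)$. Then $r=\mathbb E\,h(\mathbb EY,Y)$, and the pair $(u,r)$ is identified by $(y-u,\ h(u,y)-r)$.

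For TCR, the outcome is a pair $(X,Y)$, where $X$ has a positive density on an interval. The pinball loss gives the $\beta$-quantile $u$ of $X$, and $L_2=\mathbf 1_{x>u}(r^2-2ry)$ gives $r=\mathbb E[Y\mid X>u]$. The pair is identified by $(\mathbf 1_{x\le u}-\beta,\ \mathbf 1_{x>u}(y-r))$. A pinball loss in the second stage gives a conditional quantile in the same way.

In these examples both stages are scalar and convex, and $\operatorname{iden}(r)\le2$.

### 2.3 Bayes risk on a mixture family

A *mixture family* is an affine map $p\mapsto\nu_p$ from a nonempty open convex set $U\subseteq\mathbb R^N$ into $\mathcal P$. If a loss indirectly elicits a statistic, then
$$\varphi(p)=-\underline R(\nu_p)$$
is a finite convex function on $U$. We call a convex subset of $U$ *flat* if $\varphi$ is affine on it.

**Lemma 2.1.** *Let an admissible loss with $k$ outputs indirectly elicit $\Gamma$. On every mixture family:*

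*(a) $\Gamma(\nu_p)$ is constant on every flat segment;*

*(b) every closed $(k+1)$-dimensional Euclidean ball in $U$ has a flat diameter.*

Appendix B contains the proof. These are the only two facts about the loss that our lower bounds on $\operatorname{elic}$ use.

## 3 Merging two stages into one loss

Write points of $U\subseteq\mathbb R^m\times\mathbb R^d$ as $p=(a,\theta)$, where $m\ge1$, $d\ge0$ and $N=m+d$. In applications, $a$ determines the first stage, and the second stage measures a linear function $\langle A(a),\theta\rangle$.

Here $A$ maps the projection of $U$ on $\mathbb R^m$ into $\mathbb R^d$. We call $A$ *nondegenerate* if it is continuous and its values on every nonempty open set span $\mathbb R^d$. An example is $A(a)=(1,a,\dots,a^{d-1})$.

### 3.1 Rigidity of convex functions

**Proposition 3.1.** *Let $\varphi:U\to\mathbb R$ be convex and let $A$ be nondegenerate. Suppose that $a$ and $\langle A(a),\theta\rangle$ are constant on every flat segment. Then there is no nonempty open set in which every point is the midpoint of a flat segment of a fixed positive length.*

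Appendix C contains the proof. The hypothesis imposes only $m+1$ linear conditions on a flat direction, so counting dimensions gives no contradiction when $d\ge2$. The proof shows that convexity forces one flat direction to persist as $a$ varies. That direction is then orthogonal to all nearby values of $A$.

### 3.2 Lower bound on the number of outputs

**Theorem 3.2.** *Let $(\nu_{a,\theta})$ be a mixture family in $\mathcal P$ and let $A$ be nondegenerate.*

*(i) If $a$ and $\langle A(a),\theta\rangle$ are constant on every segment on which $\Gamma(\nu_{a,\theta})$ is constant, then $\operatorname{elic}(\Gamma)\ge m+d$.*

*(ii) If $m=1$ and $\Gamma(\nu_{a,\theta})=F\big(a,\langle A(a),\theta\rangle\big)$, with $F(a,\cdot)$ injective for each $a$, then $\operatorname{elic}(\Gamma)\ge d$.*

Appendix D contains the proof. Part (i) applies to the pair of stage values. Part (ii) applies to the second value alone, so it also covers losses that make no attempt to recover the first stage.

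### 3.3 Exact number of outputs

When the first stage is a mean, the lower bound is attained.

**Theorem 3.3.** *Let $\mathcal P$ contain all finitely supported distributions on $\mathcal Y$. Let $\Phi:\mathcal Y\to\mathbb R^m$ be integrable, with $1,\Phi_1,\dots,\Phi_m$ linearly independent. Let $h(u,y)$ be integrable in $y$ and real analytic in $u$ on a connected open set containing all the means $\mathbb E_\nu\Phi$. Define*
$$\Gamma(\nu)=\big(\mathbb E_\nu\Phi,\ \mathbb E_\nu h(\mathbb E_\nu\Phi,Y)\big).$$
*Then*
$$\operatorname{elic}(\Gamma)=\dim\operatorname{span}\big(\{1,\Phi_1,\dots,\Phi_m\}\cup\{h(u,\cdot)\}_u\big)-1,$$
*also when the dimension is infinite.*

Appendix E contains the proof. Thus the best single loss estimates a basis of all the expectations that the second stage might need.

A nonlinear first stage can do better, as the expected shortfall shows. For smooth losses we can describe exactly when this happens locally.

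Let $\mathcal Y=\{1,\dots,n\}$, view functions on $\mathcal Y$ as vectors, and let $\mathcal P$ be open in the relative interior of the simplex. Let $V$ and $h$ be smooth curves in $\mathbb R^n$ on an open interval, with $V$ nowhere zero. Assume that for each $\nu$ the function $s\mapsto\langle V(s),\nu\rangle$ has a unique zero $u(\nu)$, where its derivative is positive. Call a loss *regular* if it is smooth on an open set $W$, its minimizer is unique and smooth in $\nu$, and the risk has a positive definite Hessian there.

**Theorem 3.4.** *Let $\Gamma(\nu)=\big(u(\nu),\langle h(u(\nu)),\nu\rangle\big)$ and $D\ge0$. The following are equivalent.*

*(i) On some nonempty open subset of $\mathcal P$, a regular loss with at most $D+1$ outputs indirectly elicits $\Gamma$.*

*(ii) On some open interval in $u(\mathcal P)$, there are smooth curves $b_1,\dots,b_D$ with*
$$b_i'(s)\in\operatorname{span}\{V(s)\},\qquad h(s)\in\operatorname{span}\{\mathbf 1,V(s),b_1(s),\dots,b_D(s)\}.$$

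Appendix F contains the proof. To interpret (ii), let $L_0$ be an antiderivative of $V$. For large $C$, both $CL_0$ and $CL_0+b_i$ locally elicit $u$, and $\langle b_i(u(\nu)),\nu\rangle$ is the difference of their Bayes risks. So (ii)$\Rightarrow$(i) is a version of the constructions of Fissler & Ziegel (2016) and Frongillo & Kash (2021). The new direction is the converse: locally, regular losses can merge no other expectation.

## 4 Complexity of common two-stage statistics

We now return to the three families of Section 1. Appendix G contains the proofs.

**Central Moments (CM).** The raw moments of orders $1,\dots,n$ determine the $n$-th central moment. No admissible loss uses fewer outputs.

**Corollary 4.1.** *Let $n\ge2$. Let $\mathcal P$ consist of laws on $\mathbb R$ with finite $n$-th absolute moment, and let it contain every law whose support is a given set of $n+1$ points. Then the $n$-th central moment has elicitation complexity $n$. If $n=4$ and all variances are positive, the kurtosis has elicitation complexity $4$.*

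On $n+1$ outcomes, this polynomial statistic needs as many outputs as the entire distribution, although its identification complexity is at most two.

**Deviation from the Mean (DM).** The absolute deviation about the median is a Bayes risk and needs at most two outputs. Centering at the mean changes the answer.

**Corollary 4.2.** *Let $\mathcal P$ contain all laws on $[0,1]$ with positive polynomial densities. Then each of*
$$\mathbb E|Y-\mathbb EY|,\qquad \mathbb E(\mathbb EY-Y)_+^2,\qquad \Pr(Y>\mathbb EY)$$
*has infinite elicitation complexity.*

**Tail-Conditional Risk (TCR).** Fix $\beta\in(0,1)$ and let $u$ be the $\beta$-quantile of $X$. Consider the law of $Y$ given $X>u$. Its mean is the marginal expected shortfall (MES). Its quantile and expected shortfall at a fixed level in $(0,1)$ are CoVaR and CoES (Fissler & Hoga, 2024). If $X$ is a confidence score and $Y$ indicates an error, its mean is the error rate at coverage $1-\beta$.

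**Corollary 4.3.** *(a) If $\mathcal P$ contains all laws on $[0,1]^2$ with positive polynomial densities, then MES, CoVaR and CoES have infinite elicitation complexity.*

*(b) If $\mathcal P$ contains all laws on $[0,1]\times\{0,1\}$ with positive polynomial densities, then the error rate at a fixed coverage has infinite elicitation complexity. So does the true positive rate of the score $X$ at a fixed false positive rate in $(0,1)$.*

The lexicographic losses of Fissler & Hoga (2024) therefore cannot be replaced by a real-valued admissible loss with finitely many auxiliary forecasts.

## 5 Conclusion

Two scalar losses applied in turn can compute statistics that no single admissible loss computes with finitely many outputs. This happens for standard measures of dispersion, selective prediction and systemic risk. When the first stage is a mean and the second is analytic, the number of outputs is given by a rank formula.

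Our results concern exact elicitation, and Theorem 3.4 is local and assumes smoothness. We leave open the number of outputs needed for a given approximation error, and a global version of that theorem.

## A Comparison with earlier lower bounds

The earlier general lower bounds that we know of examine one level set. They show that a loss with $k$ outputs places a set $\{\nu:\mathbb E_\nu V=0\}$, with $V$ taking values in $\mathbb R^k$, inside a level set of the target. For the statistics of Section 2.2, such a set with $k=2$ passes through every distribution. The method therefore stops at two.

Proposition 3.1 uses a further constraint. The sets belonging to different first-stage values must all be flat for the same convex function.

| Statistic | Scalar stages that suffice | Outputs of a single loss |
|---|---|---|
| Variance (known) | 2 | 2 |
| $n$-th central moment | 2 | $n$ |
| Mean absolute deviation, semivariance | 2 | $\infty$ |
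| Error rate at fixed coverage, MES, CoVaR | 2 | $\infty$ |

## B Proof of Lemma 2.1

(a) Let $w$ be a minimizer at the midpoint of a flat segment. On the segment, $R(w,\nu_p)+\varphi(p)$ is affine and nonnegative, and it vanishes at the midpoint. It therefore vanishes throughout. So $w$ is a minimizer along the whole segment, and $\Gamma=\psi(w)$ there.

(b) If one $w$ is a minimizer at both ends of a segment, then the segment is flat. Indeed, the convex function $\varphi$ lies above the affine function $-R(w,\nu_p)$ and equals it at both ends. We now treat the three conditions.

*Case (I).* Let $w$ be the minimizer at the center, and let $V$ identify its level set. The map $p\mapsto\mathbb E_{\nu_p}V\in\mathbb R^k$ is affine and vanishes at the center. Since the ball has dimension $k+1$, the map vanishes on a diameter. Then $w$ is the minimizer along that diameter.

*Case (II).* The Borsuk–Ulam theorem states that a continuous map from the $k$-sphere to $\mathbb R^k$ takes equal values at some antipodal pair. Apply it to the minimizer on the boundary of the ball.

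*Case (III).* Choose increasing nonempty compact convex sets $W_i$ whose union is the relative interior of $W$. On $W_i\times U$ the risk is continuous, because it is affine in $p$ and convex in $w$ on $W$. So $R(w,\nu_p)+|w|^2/i$ has a unique minimizer over $W_i$, and this minimizer is continuous in $p$.

Let $-\varphi_i(p)$ be the minimum value. As in Case (II), $\varphi_i$ is affine on some diameter of the ball. A finite convex function has the same infimum over $W$ as over its relative interior, so $\varphi_i\to\varphi$ pointwise. Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8). A subsequential limit of the diameters is therefore flat. ∎

## C Proof of Proposition 3.1

We use the following standard facts about a finite convex function on an open convex set (Rockafellar, 1970, Sections 23–25):

- It is differentiable almost everywhere.
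- Its subdifferential is monotone and upper semicontinuous, with nonempty compact convex values.
- A subgradient of its restriction to an affine subspace extends to a subgradient of the function.

We also use one observation.

**Hull property.** Suppose that two flat sets both contain $p$ in their relative interiors. An affine function supporting $\varphi$ at $p$ equals $\varphi$ on both sets. By convexity it equals $\varphi$ on their convex hull. So the hull is flat, and every subgradient at $p$ is a subgradient at each point of the hull.

Suppose that the proposition fails. Let $j\ge1$ be the largest integer for which there are a nonempty open set $U'$ and a radius $\rho>0$ such that every point of $U'$ is the center of a flat $j$-dimensional disc of radius $\rho$. After shrinking both, we may assume that the closed $\rho$-neighborhood of $U'$ is a compact subset of $U$.

**Step 1: common coordinates for the discs.** Every $j$-dimensional subspace of $\mathbb R^N$ has the form $\{z+Mz:z\in\mathbb R^J\}$. Here $J$ is a set of $j$ coordinates and $M:\mathbb R^J\to\mathbb R^{J^c}$ has entries in $[-1,1]$. To see this, choose a minor of largest absolute value in a basis matrix and apply Cramer's rule.

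Replace $\rho$ by $\rho/(N+1)$. For each $J$, consider the points $p\in U'$ for which
$$D_p=\{p+z+M_pz:\ z\in\mathbb R^J,\ |z|\le\rho\}$$
is flat for some such matrix $M_p$. By compactness of the set of matrices and continuity of $\varphi$, these points form a relatively closed set. Finitely many such sets cover $U'$, so one has nonempty interior.

Replace $U'$ by that interior. Fix the corresponding $J$ and a choice of $M_p$ for each $p\in U'$, and put $T=\mathbb R^{J^c}$. Since $a$ is constant on flat sets, $J$ contains no coordinate of $a$, and
$$\mathbb R^m\times\{0\}\subseteq T,\qquad M_p^\top(e,0)=0\quad\text{for all }e\in\mathbb R^m. \tag{1}$$

**Step 2: an interior minimum on a slice.** Fix $p_*\in U'$. We claim that there are a closed ball $K\subset U'$ of the affine space $p_*+T$ and a vector $\xi_0\in T$ such that no minimizer of $\varphi-\langle\xi_0,\cdot\rangle$ over $K$ lies on the relative boundary $\partial K$. The argument uses the convex envelope of boundary values, as in the theory of the Monge–Ampère equation (Rauch & Taylor, 1977).

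Suppose that the claim is false. Take any such ball, with center $p$ and radius $r$, and consider the closed convex set
$$C=\operatorname{conv}\{(q,\varphi(q)):q\in\partial K\}+\big(\{0\}\times[0,\infty)\big).$$
If $(p,\varphi(p))\notin C$, a hyperplane strictly separates this point from $C$. The hyperplane is not vertical, because $C$ contains a point above $p$. Its slope would then satisfy the claim. Hence $(p,\varphi(p))\in C$.

By Carathéodory's theorem, $p$ is a convex combination $\sum_i c_iq_i$ of at most $N+1$ points of $\partial K$, with $c_i>0$ and $\sum_ic_i\varphi(q_i)\le\varphi(p)$. An affine function supporting $\varphi$ at $p$ must then equal $\varphi$ at every $q_i$. So the convex hull of the $q_i$ is flat.

Let $c_1\ge1/(N+1)$ be the largest weight. Both points $p\pm c_1(q_1-p)$ lie in that hull. Fixing a small $r$, we conclude that every $p\in p_*+T$ near $p_*$ is the midpoint of a flat segment parallel to $T$, with half-length $r'=r/(N+1)$.

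Now let $q\in\mathbb R^N$ be close to $p_*$. The set $D_q$ meets $p_*+T$ at a point $p=q+z+M_qz$ close to $p_*$, with $|z|\le\rho/2$. Let $v\in T$ be the unit direction of the flat segment at $p$. By the hull property, the convex hull of $D_q$ and this segment is flat. It contains
$$q+z'+M_qz'+tv\qquad\text{for }|z'|\le\rho/4,\ |t|\le r'/2,$$
because this is the midpoint of $p+2tv$ and the point of $D_q$ with parameter $2z'-z$.

Since $\|M_q\|\le N$ and $v\perp\mathbb R^J$, these points contain a $(j+1)$-dimensional disc centered at $q$ whose radius does not depend on $q$. This contradicts the choice of $j$ and proves the claim.

**Step 3: the subgradients form a graph.** For $\xi\in T$, let
$$X(\xi)=\arg\min_{p\in K}\big(\varphi(p)-\langle\xi,p\rangle\big).$$
This set is nonempty, convex and flat. So $a$ takes a single value $\sigma(\xi)$ on it. The map $X$ has closed graph and $K$ is compact. It follows that $\sigma$ is continuous and that
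$$O=\{\xi\in T:X(\xi)\cap\partial K=\emptyset\}$$
is open. By Step 2, $\xi_0\in O$. Moreover, $X(\xi)$ is a singleton for almost every $\xi$, since it is a translate of the subdifferential of the convex function $\xi\mapsto\max_{p\in K}(\langle\xi,p\rangle-\varphi(p))$ on $T$.

Let $\xi\in O$ and $p\in X(\xi)$. Then $\xi$ is a subgradient at $p$ of the restriction of $\varphi$ to the slice. So $\xi+g\in\partial\varphi(p)$ for some $g\in\mathbb R^J$. Let $(\xi',p',g')$ be another such triple. By the hull property, $\xi+g$ is a subgradient on all of $D_p$. Monotonicity gives
$$\big\langle\xi'+g'-\xi-g,\ p'-p-z-M_pz\big\rangle\ge0\qquad(z\in\mathbb R^J,\ |z|\le\rho).$$
Using $p'-p\in T$ and optimizing over $z$, we obtain
$$\rho\,\big|g'-g+M_p^\top(\xi'-\xi)\big|\le\langle\xi'-\xi,\ p'-p\rangle. \tag{2}$$

Inequality (2) has three consequences.

1. Taking $\xi'=\xi$ shows that $g=g(\xi)$ is a function on $O$.
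2. Take $\xi'=\xi+(e,0)$. By (1), $\rho|g(\xi')-g(\xi)|\le\langle e,\sigma(\xi')-\sigma(\xi)\rangle=o(|e|)$. So the partial derivative of $g$ in the first $m$ coordinates is zero at **every** point of $O$.
3. If $X(\xi)=\{p\}$, then $p'\to p$ as $\xi'\to\xi$. So $g$ is differentiable at $\xi$, with
$$Dg(\xi)=-M_p^\top. \tag{3}$$

**Step 4: one flat direction persists.** Write $\xi=(\lambda,\zeta)$, where $\lambda\in\mathbb R^m$ and $\zeta$ collects the remaining coordinates of $T$, if any. Let $\xi_0=(\lambda_0,\zeta_0)$, $s_0=\sigma(\xi_0)$ and $p_0\in X(\xi_0)$. Define the convex function
$$f_\zeta(s)=\min\{\varphi(p)-\langle(0,\zeta),p\rangle:\ p\in K,\ a(p)=s\}.$$
By (1), the point $p_0+(s-s_0,0)$ lies in $K$ for $s$ near $s_0$. So $f_\zeta$ is finite near $s_0$.

There are open balls $I\ni s_0$ and $Z\ni\zeta_0$ such that, for $s\in I$ and $\zeta\in Z$, this problem is feasible and has no minimizer on $\partial K$. Otherwise a sequence of boundary minimizers would converge to a boundary point with $a=s_0$. Comparison with $p_0+(s-s_0,0)$ would put this limit in $X(\xi_0)$, contrary to $\xi_0\in O$.

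Each point of $X(\lambda,\zeta)$ solves the constrained problem at $s=\sigma(\lambda,\zeta)$. Hence the open set
$$\Omega=\{(\lambda,\zeta):\ \zeta\in Z,\ \sigma(\lambda,\zeta)\in I\}$$
is contained in $O$. Also, $\sigma(\lambda,\zeta)=s$ holds exactly when $\lambda\in\partial f_\zeta(s)$. The section of $\Omega$ at $\zeta$ is therefore
$$\Lambda_\zeta=\bigcup_{s\in I}\partial f_\zeta(s),$$
and $\sigma(\cdot,\zeta)$ maps it onto $I$.

The open set $\Lambda_\zeta$ is connected. If it were split into two disjoint nonempty open sets, each convex set $\partial f_\zeta(s)$ would lie in one of them. Upper semicontinuity would then split $I$ in the same way. By consequence 2, $g(\lambda,\zeta)$ thus depends only on $\zeta$ throughout $\Omega$.

By Fubini's theorem, we can fix $\zeta\in Z$ such that $X(\lambda,\zeta)$ is a singleton $\{p(\lambda)\}$ for almost every $\lambda$. Since $g$ does not depend on $\lambda$ in $\Omega$, equation (3) shows that $M_{p(\lambda)}$ is the same matrix $M$ for all such $\lambda\in\Lambda_\zeta$.

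Choose $z\ne0$ in $\mathbb R^J$ and write $z+Mz=(0,\omega)$, where $\omega\in\mathbb R^d$ is nonzero. This is a flat direction at each of these points $p(\lambda)$. By hypothesis,
$$\big\langle A(\sigma(\lambda,\zeta)),\omega\big\rangle=0$$
for almost every $\lambda\in\Lambda_\zeta$, and by continuity for all of them. So $\omega$ is orthogonal to $A(s)$ for every $s\in I$. This contradicts nondegeneracy. ∎

## D Proof of Theorem 3.2

Let an admissible loss with $k$ outputs indirectly elicit $\Gamma$. If $k<N$, Lemma 2.1(b) gives flat segments of a fixed length centered at all points of a small open set. To reach a contradiction with Proposition 3.1, it is then enough to show that $a$ and $\langle A(a),\theta\rangle$ are constant on flat segments.

(i) This follows from Lemma 2.1(a) and the hypothesis. Hence $k\ge N=m+d$.

(ii) Suppose that $k<d$. Assume that some flat segment has midpoint $p=(a,\theta)$ and direction $(1,v)$. Apply Lemma 2.1(b) to a small $(k+1)$-dimensional ball centered at $p$ inside $\{a\}\times\mathbb R^d$. This gives a flat segment centered at $p$ with direction $(0,z)$, where $z\neq0$.

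By the hull property and Lemma 2.1(a), $\Gamma$ is constant at the points $(a+t,\ \theta+tv+t'z)$ for small $t$ and $t'$. Injectivity of $F(a+t,\cdot)$ gives $\langle A(a+t),z\rangle=0$ for all small $t$. This contradicts nondegeneracy.

So $a$ is constant on every flat segment. By Lemma 2.1(a) and injectivity, so is $\langle A(a),\theta\rangle$. Proposition 3.1 now gives a contradiction, and hence $k\ge d$. ∎

## E Proof of Theorem 3.3

Write the dimension in the statement as $1+m+d_*$, where $d_*$ may be infinite.

*Upper bound.* If $d_*<\infty$, choose $u_1,\dots,u_{d_*}$ so that $1$ and the coordinates of
$$\Psi(y)=\big(\Phi(y),h(u_1,y),\dots,h(u_{d_*},y)\big)$$
form a basis of the span. The loss $|w|^2-2\langle w,\Psi(y)\rangle$ satisfies (I)–(III). Its minimizer $\mathbb E_\nu\Psi$ determines $\mathbb E_\nu\Phi$ and every $\mathbb E_\nu h(u,Y)$. So it determines $\Gamma$.

*Lower bound.* Fix a finite $d\le d_*$. Choose $u_1,\dots,u_d$ so that the functions $1,\Phi_1,\dots,\Phi_m,h(u_1,\cdot),\dots,h(u_d,\cdot)$ are linearly independent. There are $1+m+d$ outcomes on which their evaluation matrix is invertible. The laws with exactly this support form a mixture family with coordinates $a=\mathbb E\Phi$ and $\theta_i=\mathbb E h(u_i,Y)$.

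On these outcomes,
$$h(u,\cdot)=c_0(u)+\langle c(u),\Phi\rangle+\sum_{i=1}^dA_i(u)\,h(u_i,\cdot),$$
with analytic coefficients. The vectors $A(u_i)$ are the standard basis of $\mathbb R^d$. By the identity theorem, no nonzero linear combination of the $A_i$ vanishes on an open set. So $A$ is nondegenerate.

On this family, $\Gamma=\big(a,\ c_0(a)+\langle c(a),a\rangle+\langle A(a),\theta\rangle\big)$. Theorem 3.2(i) gives $\operatorname{elic}(\Gamma)\ge m+d$. ∎

## F Proof of Theorem 3.4

**(ii)$\Rightarrow$(i).** Write $b_i'=\lambda_iV$. The functions $\lambda_i$ are smooth because $V\ne0$. Pass to a subinterval $I$ on which $|\lambda_i|<B$ and $\|b_i\|_\infty<B$ for some $B>0$. On $W=I\times(-B,B)^D$, define the loss vector
$$L(s,r)=C\,L_0(s)+\sum_{i=1}^D\Big(\tfrac12r_i^2\,\mathbf 1-r_i\,b_i(s)\Big),\qquad C>DB^2,$$
where $L_0'=V$.

Let $u(\nu)\in I$. The derivative of the risk in $s$ is $\big(C-\sum_ir_i\lambda_i(s)\big)\langle V(s),\nu\rangle$, which has the sign of $s-u(\nu)$. So the unique minimizer is $s=u(\nu)$ and $r_i=\langle b_i(u(\nu)),\nu\rangle$. It is smooth in $\nu$, and the Hessian there is diagonal with positive entries. Since $\langle V(u(\nu)),\nu\rangle=0$, the condition on $h$ shows that this minimizer determines $\Gamma$.

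**(i)$\Rightarrow$(ii).** We differentiate the first-order condition, as in Osband's principle (Osband, 1985; Fissler & Ziegel, 2016).

Shrink the open set so that the minimizer $w(\nu)$ has constant rank $\kappa\le D+1$ and its image is a submanifold covered by one chart. Restrict the loss to this submanifold. The restricted loss is regular, and $w$ is now a submersion onto an open subset of $\mathbb R^\kappa$. We have $u=\upsilon\circ w$ for some function $\upsilon$, which is smooth because $w$ has smooth local sections.

Let $G(w)$ be the $n\times\kappa$ Jacobian of the loss vector, and let $H$ be the Hessian of the risk at the minimizer. Differentiate $G(w(\nu))^\top\nu=0$ and $\langle V(u(\nu)),\nu\rangle=0$ in a direction $\delta\perp\mathbf 1$. This gives
$$H\,Dw\,\delta=-G^\top\delta,\qquad c\,Du\,\delta=-\langle V(u),\delta\rangle,\qquad c=\langle V'(u),\nu\rangle>0. \tag{4}$$
The first equation shows that $G$ has rank $\kappa$. Since $Du=\nabla\upsilon^\top Dw$, the two equations show that $V(u)-c\,GH^{-1}\nabla\upsilon$ is a multiple of $\mathbf 1$. This vector is also orthogonal to $\nu$, so it is zero. In particular $\nabla\upsilon\ne0$.

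The smooth vector field $Q(w)=(G^\top G)^{-1}G^\top V(\upsilon(w))$ therefore satisfies
$$GQ=V(\upsilon),\qquad\langle\nabla\upsilon,Q\rangle=c\,\nabla\upsilon^\top H^{-1}\nabla\upsilon>0.$$
Follow the flow of $Q/\langle\nabla\upsilon,Q\rangle$ from a level surface of $\upsilon$. This gives local coordinates $(s,r)\in\mathbb R\times\mathbb R^{\kappa-1}$ with $s=\upsilon$ and
$$\partial_sL(s,r)=\lambda(s,r)\,V(s),\qquad\lambda>0.$$
Fix $r_0$ and put $b_i(s)=\partial_{r_i}L(s,r_0)$. Then $b_i'(s)=\partial_{r_i}\lambda(s,r_0)\,V(s)$, which is the first requirement.

The linear function $\langle h(s),\cdot\rangle$ is constant on the fiber of $w$ over $(s,r_0)$. By (4), the tangent space of this fiber is $\{\delta:\delta\perp\mathbf 1,\ G^\top\delta=0\}$. Hence $h(s)$ lies in the span of $\mathbf 1$ and the columns of $G$. That span equals $\operatorname{span}\{\mathbf 1,V(s),b_1(s),\dots,b_{\kappa-1}(s)\}$. If $\kappa-1<D$, add zero curves. ∎

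## G Proofs for Section 4

**Proof of Corollary 4.1.** Squared loss for the first $n$ raw moments gives the upper bounds.

By invertibility of the Vandermonde matrix, the laws with the given support form a mixture family whose coordinates are the raw moments $m_1,\dots,m_n$. Put $a=m_1$ and $\theta=(m_2,\dots,m_n)$. The central moment is
$$\mu_n=(1-n)(-a)^n+\langle A(a),\theta\rangle,\qquad A(a)=\Big(\tbinom nj(-a)^{n-j}\Big)_{j=2}^n,$$
and $A$ is nondegenerate.

Along a line with parameter $t$, the term $\langle A(a),\theta\rangle$ has degree at most $n-1$ in $t$. The first term has degree $n$ unless $a$ is constant. So if $\mu_n$ is constant on a segment, then $a$ is constant, and hence so is $\langle A(a),\theta\rangle$. Theorem 3.2(i) gives the lower bound $n$.

For the kurtosis, put $a=(m_1,m_2)$, $\theta=(m_3,m_4)$ and $A(a)=(-4m_1,1)$, which is nondegenerate. Suppose that the kurtosis equals $c>0$ along a segment with direction $\dot m$. Then the polynomial $\mu_4-c\mu_2^2$ in $t$ vanishes.

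Its coefficient of $t^4$ is $-(3+c)\dot m_1^4$, so $\dot m_1=0$. Its coefficient of $t^2$ is then $-c\,\dot m_2^2$, so $\dot m_2=0$. Therefore $\mu_4$ is constant, and so is $\langle A(a),\theta\rangle$. Theorem 3.2(i) gives the lower bound $4$. ∎

**Proof of Corollary 4.2.** Fix $d$ and let $\pi_j(y)=y^{j+1}(1-y)^2$ for $j=1,\dots,d$. For $(a,\theta)$ in a small ball around $(1/2,0)$, consider
$$1+12\big(a-\tfrac12\big)\big(y-\tfrac12\big)+\sum_{j=1}^d\theta_j\,\pi_j''(y).$$
Both $\pi_j$ and $\pi_j'$ vanish at $0$ and $1$. So this is a positive probability density on $[0,1]$ with mean $a$.

Integration by parts shows that each of the three statistics has the form $c(a)+\langle A(a),\theta\rangle$. The coefficients are, respectively,
$$A_j(a)=2\pi_j(a),\qquad A_j(a)=2\int_0^a\pi_j,\qquad A_j(a)=-\pi_j'(a).$$
In each case they are polynomials of distinct degrees, so $A$ is nondegenerate. Theorem 3.2(ii) gives complexity at least $d$, and $d$ is arbitrary. ∎

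**Proof of Corollary 4.3.** For $|c|<1$, let $\eta_c$ be the law with density $1+c(2y-1)$ on $[0,1]$ in part (a). In part (b), let it be the Bernoulli law with mean $(1+c)/2$. In both cases $\eta_c=\eta_0+c\,\eta'$ for a signed measure $\eta'$ of total mass zero.

Fix $d$. For $|a|<1/2$ and $\|\theta\|_1<1/2$, put
$$f_a(x)=1+a(2x-1),\qquad t_\theta(x)=\sum_{j=1}^d\theta_jx^{j-1},$$
$$\nu_{a,\theta}(dx,dy)=f_a(x)\,dx\,\eta_0(dy)+t_\theta(x)\,dx\,\eta'(dy).$$
Since $|t_\theta|<f_a$ on $[0,1]$, this is a mixture family with positive polynomial densities.

The marginal density of $X$ is $f_a$. Its $\beta$-quantile $u=u(a)\in(0,1)$ solves $u+a(u^2-u)=\beta$, so it is a continuous injective function of $a$. The law of $Y$ given $X>u$ is $\eta_c$, where
$$c=\langle A(a),\theta\rangle,\qquad A_j(a)=\frac{1-u(a)^j}{j(1-\beta)}.$$
The polynomials $1-u^j$ are linearly independent on every interval, so $A$ is nondegenerate.

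In part (a), the distribution function of $\eta_c$ is $y+c(y^2-y)$, which is strictly decreasing in $c$ for each $y\in(0,1)$. So the mean, the quantiles and the expected shortfalls of $\eta_c$ are strictly increasing in $c$. In part (b), the mean is also strictly increasing in $c$. Theorem 3.2(ii) gives complexity at least $d$ in every case.

For the true positive rate at false positive rate $1-\beta$, let the two labels be equally likely. Give $X$ the density $f_a$ when $Y=0$. When $Y=1$, give it the density $1+\sum_{j=1}^d\theta_j\big((j+1)x^j-1\big)$, with $\theta$ small. The threshold is again $u=u(a)$, and the true positive rate is
$$1-u+\sum_{j=1}^d\theta_j\,(u-u^{j+1}).$$
The coefficients of $\theta$ form a nondegenerate map, so Theorem 3.2(ii) applies once more. Since $d$ is arbitrary, all of these complexities are infinite. ∎
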